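# How little excitation can sustain activity in stochastic integrate-and-fire networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent excitation can keep subthreshold neurons active after a stimulus ends. For homogeneous stochastic integrate-and-fire networks, the required coupling has been computed from mean field, one-loop and renewal theory. We ask how far it can be lowered by any choice of connectivity, synaptic filters and inhibition. Coupling is measured by the largest total excitatory weight onto a neuron, with reset $0$, threshold $1$ and resting voltage $E<1$. For any nondecreasing intensity that is positive exactly above threshold, no network can undercut the mean field boundary by more than $\max(E,0)$. With self-couplings allowed, that boundary is the exact optimum for $E\le0$. For the threshold-linear intensity and $\delta=1-E\to0$, we prove that the optimum is $1+(1+o(1))\sqrt{\delta\ln(1/\delta)}$, whereas the mean field and one-loop boundaries tend to $2$ and $9/4$. Sparse random networks with delays attain this asymptotic value. If all synapses are weak, the excess over $1$ is asymptotically $\sqrt2$ times larger, and a homogeneous network attains it. For fixed $0<E<1$ we obtain bounds rather than an exact value.

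## I. Introduction

Neural activity that outlasts its stimulus is a standard model of short-term memory. It requires enough recurrent excitation to replace the voltage lost to leak and to resets. For stochastic leaky integrate-and-fire (LIF) neurons with spike intensity $f$, Ocker [1] derived the mean field equation

$$\partial_t\bar v=-\bar v+E+(J-\bar v)f(\bar v).\tag{1}$$

With $E<1$ and $f(v)=\lfloor v-1\rfloor_+$, active states appear above a critical coupling. Its mean field and one-loop values are [1]

$$J_{\rm mf}=2+2\sqrt{1-E},\qquad J_{\text{1-loop}}=\tfrac94+\sqrt{5(1-E)}.\tag{2}$$

Renewal theory gives the exact asynchronous states of the infinite homogeneous network [1]. Paliwal, Ocker and Brinkman extended these calculations to power-law and exponential intensities [2].

Rigorous work on related models has mostly concerned all-to-all coupling, with the resting voltage equal to the reset. Under mild conditions, finite networks eventually fall silent [3,4], while their large-size limits can have active invariant measures [3]. For bounded intensities, Löcherbach and Monmarché proved exponentially long lifetimes at strong coupling, and extinction of the limit process when $f(v)\le kv$ and $kJ<1$ [5]. Sparse or heavy-tailed connectivity provides other routes to persistence [6–8].

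These results describe particular architectures, and leave open whether a different one could persist with much less excitation. For arbitrary connectivity, the best criterion we know is comparison with a linear Hawkes process [9,10]. With the threshold-linear intensity it excludes persistence for $J<1$, regardless of $E$.

Here, we optimize over all networks. We first bound the excitation consumed by one spike, which determines the optimum for $E\le0$ when self-couplings are allowed (Theorem 1). We then construct homogeneous and sparse networks with exponentially long lifetimes. Our main results are matching lower bounds for threshold-linear neurons as $E\to1$, among all networks (Theorem 2) and among networks with weak synapses (Theorem 3). The lower bounds hold at every network size and assume neither stationarity nor asynchrony.

## II. Stochastic integrate-and-fire networks

Neurons $i=1,\dots,N$ start at rest, $v_i(0^-)=E<1$, and obey

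$$dv_i=(E-v_i)\,dt+dX_i-dZ_i-v_i(t^-)\,dn_i,\qquad dX_i=dI_i+\sum_jJ_{ij}*dn_j.\tag{3}$$

The spike count $n_i$ has intensity $\lambda_i(t)=f(v_i(t^-))$, and no two spikes are simultaneous. Throughout, $f$ is finite, nondecreasing, and positive exactly on $(1,\infty)$. Input arriving at the instant of a spike is added after the reset. There are three inputs.

1. The excitatory filter $J_{ij}$ is a nonnegative measure on $[0,\infty)$ with finite mass $W_{ij}$. Pulses, delays and self-couplings are allowed.
2. The stimulus $I_i$ is a deterministic nonnegative measure of mass at most $Q$, where $Q>0$.
3. The inhibition $Z_i$ is any nondecreasing process, with $Z_i(0^-)=0$, that is a causal function of the spike trains and of an independent source of randomness. We condition on that source.

The third input covers inhibitory populations with arbitrary dynamics and drive, as well as the negative parts of signed filters.

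The *coupling* of a network is $\max_i\sum_jW_{ij}$. Call $J$ *insufficient* if, for each $Q$, the expected total count $\mathbb E\,n_i(\infty)$ is bounded uniformly over all networks of coupling at most $J$ and all their neurons. Define

$$J_*(E)=\sup\{J: J\text{ is insufficient}\}.$$

Define $J_*^\omega(E)$ in the same way, using only networks with all $W_{ij}\le\omega$.

Our upper bounds establish a stronger property. We say that $J$ *sustains activity* if there are $Q,c>0$ and networks of coupling at most $J$ which, with probability tending to one as $N\to\infty$, emit at least $e^{cN}$ spikes and still spike after time $e^{cN}$. This implies $J_*\le J$.

When proving lower bounds, we set all intensities to zero after a fixed total number of spikes. This makes the counts finite. No bound will depend on the cutoff, which is then removed by monotone convergence.

## III. The cost of a single spike

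Equation (1) has an equilibrium at $u>1$ when $J=u+(u-E)/f(u)$. For a general intensity, the mean field boundary is therefore

$$J_{\rm mf}(E)=\inf_{u>1}\Big\{u+\frac{u-E}{f(u)}\Big\}.\tag{4}$$

Write $E_+=\max(E,0)$.

**Theorem 1.** *For every $E<1$,*

$$J_{\rm mf}(E)-E_+\le J_*(E)\le J_{\rm mf}(E).$$

*In particular, $J_*=J_{\rm mf}$ for $E\le0$. In any network of coupling $J<J_{\rm mf}-E_+$, every neuron satisfies $\mathbb E\,n_i(\infty)\le Q/(J_{\rm mf}-E_+-J)$.*

*Proof of the lower bound.* Let $\psi(v)=\lfloor v-E\rfloor_+$. Leak decreases $\psi(v_i)$ at rate $\psi(v_i)$. Excitation increases it by at most $dX_i$, and inhibition cannot increase it. A spike from voltage $v>1$ decreases it by $\psi(v)-\psi(0)=v-E_+$. Since $\psi$ starts at zero and stays nonnegative,

$$\int_0^t\psi(v_i)\,ds+\int_0^t\big(v_i(s^-)-E_+\big)\,dn_i\le X_i(t).\tag{5}$$

By Eq. (4), $\psi(v_i)+\lambda_i(v_i-E_+)\ge(J_{\rm mf}-E_+)\lambda_i$. Taking expectations in Eq. (5) gives

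$$(J_{\rm mf}-E_+)\,\mathbb E\,n_i(\infty)\le Q+J\max_j\mathbb E\,n_j(\infty).$$

Maximizing over $i$ proves the claim. ∎

The upper bound is proved in the next section. Equation (5) also rules out explosion at any coupling. Summed over neurons, it bounds the mean voltage at the first $m$ spikes independently of $m$, so at least half of those spikes occur at bounded intensity.

## IV. Homogeneous networks

For $C>1$ and $0\le a\le C$, consider a reference neuron whose voltage is $C-(C-a)e^{-s}$ at time $s$ after its latest spike. Its spike train is a renewal process, with rate $\phi(a,C)$.

**Proposition 1.** *Every $J>a+(C-E)/\phi(a,C)$ sustains activity. The network can be taken all-to-all, with equal weights $(J-a)/N$, a rectangular filter, and an additional instantaneous self-coupling $a$.*

The proof is in Appendix A. With $a=C$, the self-coupling restores the voltage after each reset, so $\phi=f(C)$. Minimizing over $C$ completes Theorem 1.

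From now on, $f(v)=\lfloor v-1\rfloor_+$. We write

$$\delta=1-E,\qquad \ell=\ln(1/\delta),\qquad \varepsilon=\sqrt{\delta\ell}.$$

All $O(\cdot)$ estimates refer to $\delta\to0$ and have absolute constants.

With $a=0$, Proposition 1 applies above the renewal boundary

$$J_{\rm ren}=\inf_{C>1}\frac{C-E}{\phi(0,C)},$$

which is implicit in the rate formula of Ref. [1]. Put $C=1+x$. The reference neuron reaches threshold at time $\ln(C/x)$, and its integrated intensity a time $s$ later is at least $x(s-1)$. Hence $1/\phi\le\ln(C/x)+1+1/x$. Choosing $x=\sqrt{2\delta/\ell}$ gives, for every $\omega>0$,

$$J_*^\omega\le J_{\rm ren}\le1+\sqrt2\,\varepsilon\,\big(1+O(\ln\ell/\ell)\big).\tag{6}$$

## V. Sparse networks

A single pulse of size $A>\delta$ makes a resting neuron fire with probability

$$P(A)=1-\exp\big[-A+\delta+\delta\ln(A/\delta)\big],\tag{7}$$

obtained by integrating the intensity $\lfloor Ae^{-s}-\delta\rfloor_+$.

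**Proposition 2.** *If $K$ is an integer and $KP(A)>1$, then $J=KA$ sustains activity. The network can be taken to be a random directed graph with in- and out-degree $K$, whose edges carry pulses of size $A$ with a common delay.*

The proof is in Appendix B. In terms of $J$, the condition is

$$J-K\delta\Big(1+\ln\frac{J}{K\delta}\Big)>K\ln\frac K{K-1}=1+\frac1{2K}+O(K^{-2}).$$

Take $K=\lceil1/\varepsilon\rceil$ and $1\le J\le 2$. The subtracted term on the left and the term $1/(2K)$ both equal $\frac\varepsilon2(1+O(\ln\ell/\ell))$. Thus

$$J_*\le1+\varepsilon\,\big(1+O(\ln\ell/\ell)\big).\tag{8}$$

## VI. Arbitrary networks near threshold

No architecture improves on Eq. (8) at leading order.

**Theorem 2.** *For $f(v)=\lfloor v-1\rfloor_+$, as $\delta=1-E\to0$,*

$$J_*(E)=1+\sqrt{\delta\ln(1/\delta)}\;\big(1+O(\ln\ell/\ell)\big).$$

Theorem 1 gives only $J_*\ge(1+\sqrt\delta)^2$, and an argument that allows a neuron arbitrary causal input cannot do better. Indeed, a controller could wait for the neuron to relax, raise its voltage to $1+\sqrt\delta$, and hold it there until it fires. This costs $(1+\sqrt\delta)^2$ per spike.

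That controller withholds excitation after each spike. A network can stop excitation that is on its way to a neuron only by discarding it upstream, where it has already been paid for. The logarithm comes from this constraint.

To quantify it, let $1\le J\le1+2\varepsilon$. Consider a network of coupling at most $J-\delta$ in which some neuron $o$ has $\mathbb E\,n_o(\infty)>2Q/\delta^2$. It suffices to bound $J$ from below under these assumptions.

Let $w$ be row $o$ of $\sum_{m\ge0}(W/J)^m$, normalized to sum to one. Then

$$\sum_iw_iW_{ij}\le Jw_j,\qquad w_o\ge\delta/J.\tag{9}$$

For a process $g$, write

$$\langle g\rangle=\sum_iw_i\,\mathbb E\int_0^\infty g_i(t)\,dt,\qquad M=\langle\lambda\rangle.$$

With a sufficiently large spike cutoff, $Q/\delta\le M<\infty$.

The depolarization that the excitatory input would produce without resets or inhibition is

$$y_i(t)=\int_{[0,t)}e^{-(t-s)}dX_i(s)=y_i^0(t)+\sum_j\int k_{ij}(t-s)\,dn_j(s).$$

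Here $y^0$ comes from the stimulus, and $k_{ij}(t)=\int_{[0,t)}e^{-(t-s)}J_{ij}(ds)$ has integral $W_{ij}$ and is bounded by $W_{ij}$. We have $\lambda\le y$. By Eq. (9), the total *loss* satisfies

$$D:=\langle y-\lambda\rangle\le Q+(J-1)M\le3\varepsilon M.\tag{10}$$

Fix the scales

$$L=\lceil\ell^4\rceil,\qquad e^{-\Lambda}=L^2\sqrt\delta,$$

so that $\Lambda=\ell/2-2\ln L$. Call neuron $i$ *recently reset* at time $t$ if it spiked in $[t-\Lambda,t)$.

Wherever $\lambda>0$, we have $y-\lambda\ge\delta$. If the neuron is also recently reset, then $y-\lambda\ge e^{-\Lambda}$, because each reset lowers the voltage by more than one. Finally, Eq. (5) gives $\langle\lambda\rangle+\langle\lambda^2\rangle\le\langle y\rangle$. Therefore

$$\langle\mathbf 1_{\lambda>0}\rangle\le D/\delta,\qquad\langle\mathbf 1_{\lambda>0,\ \text{recently reset}}\rangle\le De^\Lambda,\qquad\langle\lambda^2\rangle\le D.\tag{11}$$

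The central estimate separates the loss into a part due to the threshold and a part due to recent resets. Let $H_i(t)=\int_{t-\Lambda}^t\lambda_i(s)\,ds$, with $\lambda=0$ at negative times.

**Lemma (two losses).** *Under the assumptions above, for $0<\eta\le2\varepsilon$,*

$$\delta\,\langle\mathbf 1_{y\ge L\delta}\rangle+\langle\lambda\min(\eta,H)\rangle\le\big(J-1+O(\varepsilon\ell^{-3})\big)M.\tag{12}$$

The second term is, to leading order, the reset loss a neuron would suffer if its input were independent of its own spikes. The lemma shows that feedback cannot avoid this loss. Its proof is in Appendix C.

*Proof of Theorem 2.* Set $\eta=\sqrt{2\delta\Lambda}$ and $\theta=L\delta e^\Lambda=\sqrt\delta/L$. By Eqs. (10) and (11),

$$\langle\lambda\mathbf 1_{y\le\theta}\rangle\le\theta D/\delta=O(\ell^{-3})M.\tag{13}$$

For each neuron and realization, cover $\{t:y_i(t)>\theta\}$ by disjoint intervals $[s,s+\Lambda)$, each starting at the infimum of the part not yet covered. Since $y_i(t+u)\ge e^{-u}y_i(t)$, we have $y_i\ge L\delta$ inside each interval.

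Let $A$ be the integral of $\lambda_i$ over one such interval. There $H_i(t)\ge\int_s^t\lambda_i$. The interval's contribution to the left side of Eq. (12), before weighting and averaging, is at least

$$\delta\Lambda+\int_0^A\min(\eta,x)\,dx\ \ge\ \delta\Lambda+\eta A-\eta^2/2\ =\ \eta A.$$

By Eq. (13), that left side is at least $\eta M(1-O(\ell^{-3}))$. Thus

$$J-1\ge\sqrt{2\delta\Lambda}-O(\varepsilon\ell^{-3})=\varepsilon\,\big(1-O(\ln\ell/\ell)\big).$$

Together with Eq. (8), this proves the theorem. ∎

## VII. Networks with weak synapses

The sparse construction concentrates excitation into isolated pulses. Weak synapses could form such pulses only through synchrony. Near the critical coupling, the jitter in spike emission destroys that synchrony.

**Theorem 3.** *For $f(v)=\lfloor v-1\rfloor_+$, as $\delta\to0$, uniformly for $0<\omega\le\sqrt\delta\,\ell^{-11}$,*

$$J_*^\omega(E)=1+\sqrt{2\delta\ln(1/\delta)}\;\big(1+O(\ln\ell/\ell)\big).$$

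For large $N$, this class includes the single- and multi-population networks of Ref. [1] with $O(1/N)$ weights.

*Proof.* The upper bound is Eq. (6). For the lower bound, keep the setting of Sec. VI and assume $W_{ij}\le\omega$. We first show that the intensities vary slowly:

$$\big\langle\lfloor\lambda-H/\Lambda\rfloor_+\big\rangle=O(M/\ell).\tag{14}$$

Let $(\mathcal Kg)_i=\sum_jk_{ij}*g_j$. By Eq. (9), $\mathcal K$ has norm at most $J$ for the seminorm $\langle|g|\rangle$. By Cauchy–Schwarz and the row-sum bound, the same holds for $\langle g^2\rangle^{1/2}$. Decompose

$$\lambda=\mathcal K\lambda+\zeta+\xi,\qquad\zeta=y^0-(y-\lambda),\qquad\xi_i=\sum_jk_{ij}*(dn_j-\lambda_j\,dt).$$

Then $\langle|\zeta|\rangle\le Q+D=O(\varepsilon M)$. The martingale isometry and $k_{ij}\le\omega$ give $\langle\xi^2\rangle\le\omega JM$. Iterating $L$ times and using $J^L=O(1)$,

$$\lambda=\mathcal K^L\lambda+\zeta'+\xi',\qquad\langle|\zeta'|\rangle=O(L\varepsilon M),\qquad\langle\xi'^2\rangle=O(L^2\omega M).$$

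Each factor of $\mathcal K$ contains a convolution with $e^{-t}$. Hence $\mathcal K^L\lambda=\gamma_L*h$, where $\gamma_L$ is the Gamma density of shape $L$, $h\ge0$ and $\langle h\rangle\le J^LM$. Shifting $\gamma_L$ by at most $\Lambda$ changes it in $L^1$ norm by at most $2\Lambda\max\gamma_L=O(\Lambda/\sqrt L)$.

Now $H/\Lambda$ is an average of such shifts of $\lambda$, and the integrand in Eq. (14) vanishes where $\lambda=0$. Apply Cauchy–Schwarz to the $\xi'$ terms on $\{\lambda>0\}$ and use Eq. (11). The left side of Eq. (14) is then at most

$$O\big(\Lambda M/\sqrt L\big)+O(L\varepsilon M)+O\big(L\sqrt{\omega M}\sqrt{D/\delta}\big)=O(M/\ell).$$

Finally, take $\eta=2\sqrt{\delta\Lambda}$. Pointwise,

$$\delta+\lambda\min(\eta,H)\ \ge\ \delta+\lambda\min(\eta,\Lambda\lambda)-\eta\lfloor\lambda-H/\Lambda\rfloor_+\ \ge\ \eta\lambda-\eta\lfloor\lambda-H/\Lambda\rfloor_+,$$

where the last step uses $\delta+\Lambda\lambda^2\ge\eta\lambda$. Integrate over $\{y>\theta\}\subset\{y\ge L\delta\}$. Equations (12)–(14) give $J-1\ge2\sqrt{\delta\Lambda}\,(1-O(1/\ell))$, as required. ∎

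## VIII. Discussion

The one-loop correction in Eq. (2) raises the critical coupling, in line with the finding that fluctuations suppress activity [1]. Theorem 1 makes a version of this conclusion exact for $E\le0$: no network sustains activity below the mean field boundary. Near threshold the conclusion reverses. The optimal coupling tends to half the mean field value, and the one-loop correction moves away from it.

The table compares these boundaries for the threshold-linear intensity. Bounds on $J_*$ are rounded outward, and $J_{\rm ren}$ is evaluated numerically. The lower bounds and the first two upper bounds come from Theorem 1. The last two upper bounds use Proposition 2 with $(K,A)=(2,1.03)$ and $(5,0.267)$.

| $E$ | $J_{\rm mf}$ | $J_{\text{1-loop}}$ | $J_{\rm ren}$ | $J_*$ |
|---|---|---|---|---|
| 0 | 4 | 4.49 | 4.51 | 4 |
| 0.5 | 3.41 | 3.83 | 3.61 | [2.91, 3.42] |
| 0.9 | 2.63 | 2.96 | 2.27 | [1.73, 2.06] |
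| 0.99 | 2.20 | 2.47 | 1.44 | [1.21, 1.34] |

In an excitatory-inhibitory network, our lower bounds constrain the excitatory-to-excitatory weights alone. No inhibitory circuit can evade them, even one that observes every spike and acts instantly.

The results have three limitations. The exact value of $J_*(E)$ for fixed $0<E<1$ remains open. The errors in Theorems 2 and 3 decay only logarithmically, and our lower-bound estimates become effective only at very small $\delta$. Finally, the constructions use self-couplings, slow filters or delays. The lower bounds still hold if these are forbidden, but we have not shown that they remain sharp.

## Appendix A: Persistence in homogeneous networks

We prove Proposition 1. Choose $r<\phi(a,C)$ and an integer $h$ such that $(J-a)r(h-1)/h\ge C-E$. By the renewal theorem, we can choose $T$ so that the reference neuron, started from voltage $a$, has expected count greater than $rT$ in time $T$.

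Divide time into slots of length $T$. Give every ordered pair of neurons the filter

$$\frac{J-a}{NhT}\,\mathbf 1_{[0,hT]}(s)\,ds,$$

and add the self-coupling $a$. The stimulus is an initial pulse $\lfloor a-E\rfloor_+$ and a current $C-E$ during the first $h$ slots.

Call a slot *good* if it contains at least $NrT$ spikes. If all earlier slots are good, the input current is at least $C-E$ up to the end of the present slot. During the first $h$ slots the stimulus supplies it. Afterwards, the filter always covers $h-1$ complete good slots. All voltages are then at least $a$. A time $s$ after the start of the slot or after its latest spike, whichever is later, a neuron has voltage at least $C-(C-a)e^{-s}$.

Generate each spike in the slot by letting the integrated intensity reach a fresh unit exponential variable. Each waiting time is at most that of a reference neuron using the same variable. The $N$ counts therefore dominate independent copies of the reference count.

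By the Chernoff bound for the lower tail of a sum of nonnegative variables, the slot fails to be good with conditional probability at most $e^{-c'N}$. A union bound over $e^{c'N/2}$ slots completes the proof. ∎

## Appendix B: Persistence in sparse networks

We prove Proposition 2. Iterating growth on a locally tree-like graph is a standard strategy for the contact process [11]. Here we must also control resets and spike times.

Generate the spikes from independent unit Poisson measures $\Pi_i$ on $\mathbb R_+^2$: a point $(t,z)$ is a spike if $z<\lambda_i(t)$. Call neuron $i$ *open at $t$* if $\Pi_i$ has a point in

$$\{(t+s,z):\ 0<s\le T,\ \ z<(A-e^{-T})e^{-s}-\delta\}.$$

The probability $p$ of this event tends to $P(A)$ as $T\to\infty$. Fix $T$ with $Kp>1$.

Without inhibition, a neuron that has not spiked in $[t-T,t]$ has voltage at least $E-e^{-T}$. Hence an open neuron that receives a pulse at $t$ spikes somewhere in $[t-T,t+T]$.

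Choose an integer $g$ with $(Kp)^g\ge8(g+1)$ and a delay $\Delta>(2g+2)T$. Set $\beta=\frac12K^{-g-1}$. Form the graph from $K$ independent uniform permutations, counting edges with multiplicity. The probability that some set of $u$ vertices spans more than $(1+\beta)u$ edges is at most

$$\binom Nu2^{Ku}(u/N)^{(1+\beta)u}\le\big[e\,2^K(u/N)^\beta\big]^u.$$

For sufficiently small $\alpha\in(0,p/2)$, the sum over $1\le u\le\alpha N$ tends to zero. Fix a graph with no such set, and put $u=\lfloor\alpha NK^{-g-1}\rfloor$.

A *volley* is a set of $u$ neurons, each with a designated spike in a common interval of length $2T$. An initial pulse $A$ to every neuron produces a volley, except with exponentially small probability. We show that each volley produces another.

Grow a breadth-first forest of depth $g$ from the volley. Its vertex set $V$ has size at most $K^{g+1}u\le\alpha N$. The number of edges within $V$ that are not forest edges is at most

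$$(1+\beta)|V|-(|V|-u)\le3u/2.$$

Each such edge removes at most $K^{g-1}$ potential vertices at depth $g$. Since $K\ge2$, at least $K^gu/4$ remain.

Mark the roots. Mark any other vertex if its parent is marked and it is open when the pulse from the parent's designated spike arrives. Designate its first spike within $T$ of that arrival.

If the volley is centered at $t_0$, the tests and designated spikes at depth $m$ lie within $(m+1)T$ of $t_0+m\Delta$. These ranges are disjoint and ordered, and distinct vertices use distinct Poisson measures. The marking is therefore independent site percolation with parameter $p$.

The number of marked vertices at depth $g$ is a sum of $u$ independent variables in $[0,K^g]$, with total mean at least $(Kp)^gu/4\ge2(g+1)u$. By Hoeffding's inequality it is at least $(g+1)u$, except with probability $e^{-c'N}$.

The designated spikes of these vertices lie in an interval of length $2(g+1)T$, so they contain a new volley. That volley is determined before any of its pulses arrive, and the argument restarts with fresh randomness. A union bound over $e^{c'N/2}$ repetitions completes the proof. ∎

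## Appendix C: Losses along a line of descent

We prove Eq. (12). We use the cluster representation of Hawkes and Oakes [9] and the spine method for branching processes [12]. We also use the Mecke equation [13]: for a Poisson process $\Pi$ with intensity measure $\mu$ and measurable $F\ge0$,

$$\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mathbb E\,F(x,\Pi)\,\mu(dx).$$

Write $D_{\rm th}$ and $D_{\rm re}$ for the two terms on the left of Eq. (12), divided by $M$.

### 1. A forest containing the spikes

Place roots on neuron $i$ as a Poisson process of intensity $y_i^0$. Each point $(j,s)$ independently has children on neuron $i$ at Poisson rate $k_{ij}(t-s)$. The kernels are bounded, so this forest is locally finite. A point $q$ on neuron $i$ has weight $w(q)=w_i$ and an independent uniform mark $U\in(0,1)$.

Classify the points in time order. A point is *offered* if it is a root or its parent is a spike. An offered point is a *spike* if $U\le\lambda/y$, and is *rejected* otherwise. Offered points have intensity $y$, so spikes have intensity $\lambda$ and realize the network. Rejected points have expected total weight $D$.

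Define a sub-Markov chain with transition density

$$(j,s)\to(i,t):\qquad\frac{w_i\,k_{ij}(t-s)}{Jw_j}.\tag{C1}$$

The chain terminates with any remaining probability. Each step lasts at least an independent unit exponential time. Thus it makes $m$ steps within time $\Lambda$ with probability at most $\int_0^\Lambda\gamma_m$, where $\gamma_m$ is the Gamma density of shape $m$.

Next we undo recent rejections. Let

$$\bar y_i(t)=y_i^0(t)+\sum_{(j,s)}k_{ij}(t-s),$$

where the sum is over points that neither are, nor descend from, a point rejected before $t-\Lambda$. Then $\bar y\ge y$.

A rejected point on neuron $j$ contributes to $\langle\bar y-y\rangle$ the expected weight of its descendants born within time $\Lambda$. This is at most

$$w_j\sum_{m\ge1}J^m\int_0^\Lambda\gamma_m=w_j\int_0^\Lambda Je^{(J-1)t}\,dt\le\ell\,w_j.$$

Hence

$$\langle\bar y-y\rangle\le\ell D.\tag{C2}$$

### 2. The spine

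Define a probability measure $\mathbb Q$ as follows. Sample a forest with a distinguished spike $p_0=(i_0,t_0)$ from the weighted measure $M^{-1}\mathbb E\sum_{\text{spikes }p_0}w(p_0)(\cdot)$. Run the chain (C1) from $p_0$ to obtain the *spine* $p_m=(i_m,t_m)$, $1\le m\le L$. Graft each $p_m$ as a child of $p_{m-1}$, with a fresh mark $U_m$ and its own ordinary descendants. Then classify the enlarged forest by the same rule.

Given the history up to $t_0$ and the positions of the spine, all other births after $t_0$ have their usual Poisson law. In particular, spikes off the spine have intensity $\lambda$. Events and functions involving $p_m$ are taken to vanish if the chain terminated earlier.

Let $F(q)\in[0,1]$ depend on the forest up to the birth of $q$, and vanish unless $q$ is offered. Put $\bar F=M^{-1}\mathbb E\sum_qw(q)F(q)$. Applying the Mecke equation $m$ times gives

$$\mathbb E_{\mathbb Q}F(p_m)=\frac{J^{-m}}M\,\mathbb E\sum_{q\text{ with at least }m\text{ ancestors}}w(q)F(q).$$

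Points with exactly $j$ ancestors have expected total weight at most $J^jQ\le J^j\delta M$. Therefore

$$J^{-L}\bar F-L\delta\le\mathbb E_{\mathbb Q}F(p_m)\le\bar F.\tag{C3}$$

Let $S_m$ be the event that $p_m$ is a spike. These events decrease with $m$, and Eq. (C3) gives

$$\mathbb Q(S_L^c)\le1-J^{-L}+L\delta\le L(J-1+\delta).\tag{C4}$$

We will exhibit two nearly disjoint ways for the spine to fail.

### 3. Failure at the threshold

Let $\Theta_m=\{U_m>1-\delta/\bar y(p_m)\}$, with $\delta/0=\infty$. Since $\lambda/y\le\lfloor1-\delta/\bar y\rfloor_+$, this event excludes $S_m$. The events $\Theta_m'=\Theta_m\cap S_{m-1}$ are therefore disjoint.

Offered points satisfying this condition have intensity $y\min(1,\delta/\bar y)$. Where $y\ge L\delta$, that intensity is at least $\delta-(\bar y-y)/L$. By Eqs. (C2) and (C3),

$$\mathbb Q(\Theta_m')\ge J^{-L}D_{\rm th}-O(\varepsilon\ell^{-3}).\tag{C5}$$

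### 4. Resets ahead of the spine

The *window* of $p_m$ is $\{i_m\}\times[t_m-\Lambda,t_m)$. Call it *admissible* if $t_m-\Lambda>t_0$ and it contains no spine point. Admissibility depends only on the spine's positions, and admissible windows are disjoint.

Let $R_m$ be the event that the window is admissible and contains a spike, and that its first spike occurs at a time $s$ with $\int_{t_m-\Lambda}^s\lambda_{i_m}\le\eta$.

Conditional on the spine's positions, $\mathbf 1_{R_m}$ is the final value of a counting process whose compensator is at most $\eta$. Two such processes cannot jump together. Conditioning on whichever jumps first gives

$$\mathbb Q(R_m\cap R_{m'})\le2\eta^2\qquad(m\ne m').\tag{C6}$$

If an admissible window contains no spike, the compensator equals $\min(\eta,H(p_m))$. On $S_m$, all earlier spine points are spikes, so a spike-free window starting after $t_0$ is admissible. Thus

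$$\mathbb Q(R_m)\ge\mathbb E_{\mathbb Q}\big[\min(\eta,H(p_m));\,S_m,\ \text{no spike in the window}\big]-\eta\,\mathbb Q(t_m-t_0\le\Lambda).$$

By Eq. (11) and Cauchy–Schwarz, spikes of recently reset neurons have expected total weight at most $De^{\Lambda/2}=O(\ell^{-3})M$. Also, $\sum_m\mathbb Q(t_m-t_0\le\Lambda)\le\Lambda$. Equation (C3) now yields

$$\frac1L\sum_{m=1}^L\mathbb Q(R_m)\ge J^{-L}D_{\rm re}-O(\varepsilon\ell^{-3}).\tag{C7}$$

### 5. Feedback cannot avoid the reset loss

The spike in the window might trigger excitation that rescues $p_m$. It might also coincide with a threshold failure that we have already counted. To control both possibilities, define

$$R_m'=R_m\setminus(S_m\cup\Theta_1\cup\dots\cup\Theta_m).$$

We claim that

$$\mathbb Q(R_m\setminus R_m')=O(\varepsilon\ell^{-3}).\tag{C8}$$

Put $b=L\sqrt\delta$ and

$$G_m=\Theta_1\cup\dots\cup\Theta_m\cup\{\bar y(p_m)>b\}.$$

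Considering separately $\lambda>b/2$ and $\lambda\le b/2$ shows that

$$\lambda\mathbf 1_{\bar y>b}\le2\lambda^2/b+(\bar y-\lambda).$$

Equations (11) and (C2)–(C4) then give

$$\mathbb Q(G_m)\le\mathbb Q(S_m^c)+\Big(\frac2b+1+\ell\Big)\frac DM=O(\ell^{-3}).$$

On $R_m$, let $p$ be the first spike in the window. It is born after $t_0$ and is off the spine, so it is not an ancestor of any spine point. Delete $p$ and its descendants, and reclassify. Let $\hat G_m$ be the event that $R_m$ holds before this deletion and $G_m$ holds after it.

Apply the Mecke equation to the roots and to the ordinary children of each parent, regarding each child's mark and subtree as part of the Poisson point. Whether a point at time $s$ is a spike depends only on its parent, its mark and the earlier forest. Summing over parents therefore gives the insertion rate $\lambda_{i_m}(s)$. Dropping the requirement that $p$ be the first spike,

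$$\mathbb Q(\hat G_m)\le\mathbb E_{\mathbb Q}\Big[\mathbf 1_{G_m}\int_{t_m-\Lambda}^{t_m}\lambda_{i_m}(s)\,\mathbf 1\Big\{\int_{t_m-\Lambda}^s\lambda_{i_m}\le\eta\Big\}\,ds\Big]\le\eta\,\mathbb Q(G_m).\tag{C9}$$

For $j\le m$, the definition of $\bar y(p_j)$ uses only rejections before $t_m-\Lambda$. The deletion leaves those unchanged, whatever the inhibition does later. It can therefore only decrease $\bar y(p_j)$. Hence, if $\Theta_j$ holds before the deletion, it holds afterwards.

It follows that on $R_m\setminus(R_m'\cup\hat G_m)$, the point $p_m$ is a spike with three properties:

1. Its window contains a first spike $p$.
2. It does not descend from $p$.
3. The part $y'$ of $y(p_m)$ supplied by the stimulus and by spikes outside the subtree of $p$ is at most $b$.

The third property holds because all those contributions remain in $\bar y(p_m)$ after the deletion.

In the original process, spikes with these three properties have intensity at most

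$$y'\,\frac\lambda y\,\mathbf 1_{y'\le b,\ \text{recently reset}}\le b\,\mathbf 1_{\lambda>0,\ \text{recently reset}}.$$

By Eq. (11), their expected total weight is at most $be^\Lambda D=D/L$. Equations (C3) and (C9) give

$$\mathbb Q(R_m\setminus R_m')\le\eta\,\mathbb Q(G_m)+\frac D{LM},$$

which proves Eq. (C8).

### 6. Adding the losses

All events $\Theta_j'$ and $R_m'$ lie in $S_L^c$. Moreover, $\Theta_j'$ is disjoint from $R_m'$. For $j\le m$ this holds by definition, and for $j>m$ it holds because $\Theta_j'\subset S_m$. Bonferroni's inequality and Eqs. (C4) and (C6) give

$$L(J-1+\delta)\ge\sum_{m=1}^L\big[\mathbb Q(\Theta_m')+\mathbb Q(R_m')\big]-L^2\eta^2.$$

Inserting Eqs. (C5), (C7) and (C8), and dividing by $L$,

$$J-1\ge J^{-L}(D_{\rm th}+D_{\rm re})-O(\varepsilon\ell^{-3}).$$

Since $J^L=1+O(L\varepsilon)$ and $J-1\le2\varepsilon$, this is Eq. (12). ∎

## References

[1] G. K. Ocker, Republished: Dynamics of stochastic integrate-and-fire networks, Phys. Rev. X **13**, 041047 (2023); arXiv:2202.07751.

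[2] S. Paliwal, G. K. Ocker, and B. A. W. Brinkman, Metastability in networks of nonlinear stochastic integrate-and-fire neurons, arXiv:2406.07445.

[3] P. Robert and J. Touboul, On the dynamics of random neuronal networks, arXiv:1410.4072.

[4] A. Duarte and G. Ost, A model for neural activity in the absence of external stimuli, arXiv:1410.6086.

[5] E. Löcherbach and P. Monmarché, Metastability for systems of interacting neurons, arXiv:2004.13353.

[6] M.-O. Gewaltig, Self-sustained activity, bursts, and variability in recurrent networks, arXiv:1311.1345.

[7] M. Altamirano, R. Cortez, M. Jonckheere, and L. Leskelä, Persistence in a large network of locally interacting neurons, arXiv:2108.06386.

[8] R. Tönjes, C. Zheng, W. Cui, and B. Lindner, Impact of heavy-tailed synaptic strength distributions on self-sustained activity in networks of spiking neurons, arXiv:2603.21781.

[9] A. G. Hawkes and D. Oakes, A cluster process representation of a self-exciting process, J. Appl. Probab. **11**, 493 (1974).

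[10] P. Brémaud and L. Massoulié, Stability of nonlinear Hawkes processes, Ann. Probab. **24**, 1563 (1996).

[11] J.-C. Mourrat and D. Valesin, Phase transition of the contact process on random regular graphs, Electron. J. Probab. **21** (2016).

[12] R. Lyons, R. Pemantle, and Y. Peres, Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes, Ann. Probab. **23**, 1125 (1995).

[13] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Ch. 4.
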